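# Decision Tree Splits in Fixed Dimensions: Local Greed Can Be Slower than Exhaustive Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study coordinate-wise hill climbing for choosing a hyperplane that splits $n$ classified points in $\mathbb R^d$, where $d\ge2$ is fixed. A climb makes $O(n^d)$ improving moves, since there are only that many splits. We show that this bound is nearly tight for the entropy measure. For every $\epsilon>0$ there are samples, with repeated points and a number of classes depending only on $d$ and $\epsilon$, on which a climb started through $d$ random sample points needs $\Omega(n^{d-\epsilon})$ moves to reach a local optimum, with high probability. In the plane, again with repeated points, we obtain $\Omega(n^{2-\epsilon})$ moves for the Gini index with a constant number of classes, and $\Omega(n^{3/2})$ expected moves for the Gini index and the twoing criterion with two classes. Finally, $k$ such random starts, each followed by a strictly improving climb, can leave $\Omega(n/k^{1/d})$ points misclassified on linearly separable data.

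## 1 Introduction

A linear decision tree classifies a point of $\mathbb R^d$ by comparing it with a sequence of hyperplanes. Such trees are usually grown from the top down. At each node one has a sample of $n$ points, each belonging to one of $c$ classes, and one looks for a hyperplane whose two sides have small *impurity*. For fixed $d$ and $c$, the best split can be found in $O(n^d)$ time by traversing the dual arrangement [3]. This is too slow in practice, so systems such as CART [2] and OC1 [5] use *hill climbing*: they repeatedly optimize one coefficient of the hyperplane at a time.

Goodrich, Mirelli, Orletsky, and Salowe [3] propose starting each climb at the hyperplane through $d$ random sample points. We call this a *data-sensitive start*. They bound the error of the best of $k$ such starts, and their experiments show a large further benefit from climbing. Their analysis leaves open how long the climb takes and how much it improves the guarantee. This paper gives lower bounds on both.

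### 1.1 Local Greed is Slow

The $O(dn\log n)$ time quoted for hill climbing in [3] pays for one pass through the coefficients, but a local optimum may need many passes. Murthy, Kasif, and Salzberg [5] state a worst-case bound of $O(dn^2\log n)$ for OC1, which allows for a linear number of passes. We know of no earlier superlinear lower bound on the number of moves.

Our main result, Theorem 3.2, is that a climb under the entropy (information gain) measure can need $\Omega(n^{d-\epsilon})$ improving moves. This holds with high probability from a data-sensitive start, for every order of the coefficients and every way of breaking ties. If each move scans the sample, the climb is slower than exhaustive search by a factor of almost $n$. Section 4 treats the Gini index and the twoing criterion in the plane. It also observes that the four measures considered in [3] allow only $O(n^4)$ improving moves in any dimension, so entropy behaves differently from all of them.

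These lower bounds have three restrictions.

- Points may coincide, as they do in the NP-completeness proof of [3].
- Impurities are compared exactly. A stopping tolerance, such as CART's, could end our climbs before a local optimum.
- Except in Theorem 4.2, the number of classes grows with $d$ and $1/\epsilon$. Growth with $d$ is necessary, since $c$ classes allow only $O(n^c)$ impurity values.

Forcing a local search through a long sequence of states is an old idea, going back to Klee and Minty [4]. The closest geometric examples are those of Arthur and Vassilvitskii [1] for the iterative closest point method and of Vattani [6] for $k$-means. Those objectives depend on distances, which can be chosen at many scales. An impurity depends only on integer class counts. We get the required scales from multisets with equal power sums, using the classical pigeonhole argument for the Prouhet–Tarry–Escott problem [7].

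### 1.2 Local Greed Does Not Sharpen Sampling

Apart from a distribution-dependent factor, the error bound in [3] for $k$ data-sensitive starts is $O(n/k^{1/d})$ points. It takes no credit for climbing. Murthy *et al.* [5] give a small example on which a deterministic climb gets stuck. In Section 5 we show that strictly improving climbs cannot beat the rate $n/k^{1/d}$ in the worst case, even for two linearly separable classes of distinct points.

## 2 A Counter in the Space of Hyperplanes

Throughout, $d\ge2$ is fixed and a sample is a multiset. Asymptotic constants may depend on $d$ and $\epsilon$.

For $a\in\mathbb R^d$, let $h_a$ be the hyperplane $a\cdot x=1$. A point $x$ is *beyond* $h_a$ if $a\cdot x>1$, and *beneath* it otherwise. Let $A_i$ and $B_i$ count the points of class $i$ beyond and beneath, and let $A$ and $B$ be their totals.

A *search* picks an index $j$ and finds a best hyperplane among those that contain no sample point and differ from the current one only in $a_j$. A *climb* moves there if the result is strictly better, which is an *improving move*. It may also move there if the result is equally good. It stops only when no search is improving. The order of the searches and the choice among equally good hyperplanes are arbitrary.

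A climb *with rescaling* may also search among the multiples of $a$. This corresponds to varying the constant term, as OC1 can. By *gain* we mean any fixed quantity that orders splits as the measure does, with larger values being better.

### 2.1 Labels and Directions

Let $L\equiv1\pmod 3$ be large, and let $M\ge1$. A *label* is a vector $\lambda\in\{0,\dots,L\}^{d-1}\times\{0,\dots,M\}$, and its *rank* is $\sum_j\lambda_j(L+1)^{j-1}$. Its *center* is
$$p(\lambda)=\lambda+\frac{\rho(\lambda)}{2L}e_2,\qquad\text{where }\rho(\lambda)=(\lambda_1+\lambda_2)\bmod3\in\{0,1,2\}.$$
Define a basis of $\mathbb R^d$ by
$$u_1=e_1+\frac{e_2}{2L},\qquad u_2=e_1-\frac{e_2}{L},\qquad u_j=e_j-L(e_1+\dots+e_{j-1})-\frac{e_2}{L}\quad(j\ge3).$$
Two labels are *adjacent* if their centers differ by a multiple of some $u_j$. The directions $u_1$ and $u_2$ take turns advancing the lowest digit, and for $j\ge2$ the direction $u_j$ performs the carry into digit $j$.

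**Lemma 2.1:** *Adjacent labels differ in rank by at most 2. Every label but the last is adjacent to one of higher rank.*

**Proof:** Suppose $p(\lambda')-p(\lambda)=mu_j$. Put $\Delta=\lambda'-\lambda$ and $\sigma=\rho(\lambda')-\rho(\lambda)$, so that $|\Delta_1|\le L$ and $|\sigma|\le2$.

If $j=1$, then $\Delta_i=0$ for $i\ge3$, and $2L\Delta_2+\sigma=\Delta_1$. Hence $\Delta_2=0$ and $|\Delta_1|\le2$.

If $j=2$, then $\Delta_i=0$ for $i\ge3$, and $2L\Delta_2+\sigma=-2\Delta_1$. Hence $|\Delta_2|\le1$, and the rank changes by $\Delta_1+(L+1)\Delta_2=\Delta_2-\sigma/2$.

If $j\ge3$, then $m=\Delta_j$ is an integer and $\Delta_1=-mL$, so $|m|\le1$. The second coordinate gives $2L(\Delta_2+mL)=-\sigma-2m$, which forces $\Delta_2=-mL$. Thus $\Delta=m(e_j-L\sum_{i<j}e_i)$, and the rank changes by $m$.

For the second claim, let $\lambda'$ be the next label after $\lambda$, and let $j$ be the digit that increases. If $j=1$, then $\sigma$ is $1$ or $-2$, and the centers differ by $u_1$ or $u_2$. If $j=2$, then $\sigma=0$ because $L\equiv1\pmod3$, and they differ by $-Lu_2$. If $j\ge3$, then $\sigma=-2$, and they differ by $u_j$. □

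### 2.2 Cells and Fences

For a small $\eta>0$, the *cell* of $\lambda$ is
$$C(\lambda)=p(\lambda)+\{y:\ |y_1|<\eta,\ |y_1+y_2|<\eta,\ |y_j|<\eta\text{ for }j\ge3\}.$$
We will mark out all the cells with only $O(L+M)$ hyperplanes.

Fix an index $j_0$, which will be $d$ except in Theorem 4.2. Take the $d+1$ linear forms $y_1,\dots,y_d,\ y_1+y_2$, and add one more form so that
$$\text{the sum of all }d+2\text{ forms is }3y_{j_0}.\tag{1}$$
Each form $\ell$ has a *fence*. This consists of one open interval, or *window*, for each integer $s$ from $\min_\lambda\ell(\lambda)$ to $\max_\lambda\ell(\lambda)$.

- For $y_j$ with $j\ne2$, window $s$ has center $s$ and radius $\eta$.
- For $y_1+y_2$, it has center $s+(s\bmod3)/(2L)$ and radius $\eta$.
- For $y_2$ and the last form, it has center $s$ and radius $1/4$.

We say that $y$ is in a window of $\ell$ if $\ell(y)$ is.

Every form is positive on $v=(1,\dots,1)+2Le_{j_0}$. Choose a point $o$ within distance 1 of $-Rv$ and on no line through two centers. Here $R$ is large enough that $\ell(o)<\min_\lambda\ell(\lambda)-2$ for every form. If we then take $\eta$ small enough, the following hold.

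**(C1)** A line in direction $u_j$ through a point of $C(\lambda)$ meets $C(\lambda')$ exactly when $p(\lambda')-p(\lambda)$ is a multiple of $u_j$. No line through $o$ meets two cells.

**(C2)** A point is in a window of every fence exactly when it is in a cell. The points of $C(\lambda)$ are in window $\ell(\lambda)$ of $\ell$.

Property (C1) holds because the cells are finitely many translates of one arbitrarily small set. For (C2), suppose $y$ is in windows $s_1,\dots,s_d,s$ of the first $d+1$ fences. Then $|s-s_1-s_2|<1$, so $s=s_1+s_2$ and $y\in C(s_1,\dots,s_d)$. The converse is immediate for the narrow windows. For the wide ones, each form is within $2/L+O(\eta)$ of $\ell(\lambda)$ on $C(\lambda)$.

Identify the hyperplane $h_a$ with the point $y=o+\sum_ja_ju_j$. Searching on $a_j$ now means searching along direction $u_j$, and rescaling means searching along the line through $o$. For any linear form $\ell$ and any $\theta>\ell(o)$, the point
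$$x(\ell,\theta)=\frac{(\ell(u_1),\dots,\ell(u_d))}{\theta-\ell(o)}$$
is beyond $h_a$ exactly when $\ell(y)>\theta$. Our samples consist of such points and of copies of the origin $x=0$, which is always beneath.

### 2.3 Starting and Running the Counter

Let $\lambda^0=(L,\dots,L,0)$ and $y^0=p(\lambda^0)$. Every label of higher rank has $\lambda_d\ge1$. For a sufficiently small $\gamma>0$, all linear forms $\mu$ close enough to $y_d+\gamma y_1$ have two properties:

- $\mu(o)<\mu(y^0)<\mu(y)$ for every $y$ in a cell with $\lambda_d\ge1$;
- for each $w\in\{u_1,\dots,u_d,\ y^0-o\}$, the number $\mu(w)$ is nonzero and its sign does not depend on $\mu$.

Choose $Q$ such forms, any $d$ of them linearly independent. We call the points $x(\mu,\mu(y^0))$ *anchors*. Any $d$ distinct anchors span the hyperplane identified with $y^0$.

In the next lemma, the sample has points at the anchors. Its other points lie on no hyperplane belonging to a cell.

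**Lemma 2.2:** *Suppose there are numbers $V(\lambda)$, strictly increasing with rank, such that:*

1. *the gain at each point of $C(\lambda)$ is at most $V(\lambda)$, with equality exactly when all anchors are beyond;*
2. *in every search from a point of $C(\lambda)$, each candidate outside the cells has gain less than $V(\lambda)$.*

*Then every climb from $y^0$ makes at least $M(L+1)^{d-1}/2$ improving moves.*

**Proof:** Call a point *settled* if all anchors are beyond and it lies in a cell whose rank is at least that of $\lambda^0$. By the first property of the anchors, every point of a cell with $\lambda_d\ge1$ is settled. By the second, every line searched from $y^0$ contains settled points of $C(\lambda^0)$. At $y^0$ itself the anchors are beneath, so the first search is improving.

Consider a search from a settled point of $C(\lambda)$, or from $y^0$ with $\lambda=\lambda^0$. It finds gain at least $V(\lambda)$. By the hypotheses, its result is a settled point whose rank is at least that of $\lambda$. By (C1) and Lemma 2.1, the rank rises by at most 2, and an improving search exists until the last cell is reached. The rank rises only in improving moves, and it must rise by $M(L+1)^{d-1}$ in all. □

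## 3 Entropy Can Require Almost $n^d$ Moves

The entropy impurity of a split is
$$\frac1n\sum_{i=1}^c\Big(A_i\ln\frac A{A_i}+B_i\ln\frac B{B_i}\Big).$$
We must place points on the fences so that this quantity orders the cells by rank. In this section $M=L$ and $j_0=d$.

### 3.1 Keeping the Classes in Step

To *load* an interval $(\theta,\theta')$ of a form $\ell$ with *size* $g$ and integer *offsets* $z_i\in[-g,g]$, place $g+z_i$ points of class $i$ at $x(\ell,\theta)$ and $g-z_i$ at $x(\ell,\theta')$. These contribute $0$, $g+z_i$, or $2g$ to $A_i$, according as $\ell(y)$ is below, in, or above the interval. Our classes come in pairs. Giving a pair the offset $z$ means giving its two classes $z$ and $-z$. Offsets not mentioned are zero.

Take integers $g,P,Q$ with $gL=o(P)$ and $P=o(Q)$. Load every window with size $g$. In addition, give each class

- $P$ points at the origin,
- $2P$ points at $x(\ell,\min_\lambda\ell(\lambda)-2)$ for each of the $d+2$ forms, and
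- one point at each anchor.

All classes then have the same size $N=Q+O(P)$. A data-sensitive start picks $d$ distinct anchors, and so equals $y^0$, with probability $1-O(P/Q)$.

Let $t=A/c$. Then $A_i-t$ is the sum of the offsets of class $i$ over the windows containing $y$. We always have $N-t\ge P$, and we have $t\ge2P$ whenever $y$ is in a window. By (1) and (C2), there is a number $t_0$ such that on every cell $C(\lambda)$,
$$t\le t(\lambda_d):=t_0+6g\lambda_d,\qquad N-t(\lambda_d)=(1+o(1))P,\tag{2}$$
and $t=t(\lambda_d)$ exactly when all anchors are beyond. Thus the last fence makes the size of the split independent of the lower digits.

For $r\ge1$, define
$$\beta_r(t)=\frac{t^{1-2r}+(N-t)^{1-2r}}{r(2r-1)}.$$
This function is strictly convex and symmetric about $N/2$. Therefore
$$\beta_r(t)<\beta_r(t')\quad\text{if }2P\le t<t'\text{ and }N-2P<t'<N.\tag{3}$$

Put $\phi(t)=t\ln t+(N-t)\ln(N-t)$. Then $n$ times the entropy equals $n\ln c-G$, where $G=\sum_i\phi(A_i)-c\phi(t)$. We take $G$ as the gain. By Taylor expansion, a pair with offset $z$ contributes
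$$\psi_t(z)=\phi(t+z)+\phi(t-z)-2\phi(t)=\sum_{r\ge1}\beta_r(t)z^{2r}.\tag{4}$$

### 3.2 Digits from Equal Power Sums

For a multiset $W$ of offsets, let $\Psi_t(W)=\sum_{z\in W}\psi_t(z)$. The next lemma supplies many values of $\Psi_t$ that are very close together but still separated.

**Lemma 3.1:** *Fix $\delta\in(0,1)$ and an integer $m\ge1$. There is a constant $b>m$ such that, for all large $P$, there are at least $P^{1-\delta}+1$ multisets $W_0,W_1,\dots$, each of $b$ positive integers at most $P^{\delta/4}$, satisfying*
$$\Psi_t(W_{s+1})-\Psi_t(W_s)=\Omega(P^{1-2b}),\qquad|\Psi_t(W_s)-\Psi_t(W_0)|=o(P^{1-2m}).$$
*The first difference is positive. Both bounds are uniform in $s$ and in all $N,t$ with $t\ge P$ and $P\le N-t\le2P$.*

**Proof:** Choose $b$ so that $(b-m(m+1))/(b+2)>1-\delta$ and $b+2\ge4/\delta$. Let $X=\lfloor P^{1/(b+2)}\rfloor$ and $\pi_r(W)=\sum_{z\in W}z^{2r}$.

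There are at least $X^b/b!$ multisets of $b$ elements of $\{1,\dots,X\}$. On them, the vector $(\pi_1,\dots,\pi_m)$ takes at most $b^mX^{m(m+1)}$ values. Some value is therefore shared by $\Omega(X^{b-m(m+1)})$ multisets, which is enough. List these in lexicographic order of $(\pi_1,\dots,\pi_b)$. There are no ties, since by Newton's identities this vector determines the multiset of squares.

By (4), $\Psi_t(W)=\sum_r\beta_r(t)\pi_r(W)$. For each $r\le b$ we have $\beta_r(t)=\Theta(P^{1-2r})$, and the terms after the $r$th add up to at most
$$\sum_{r'>r}2bP(X/P)^{2r'}=O\big(P^{1-2r}X^{2r+2}/P^2\big)=o(P^{1-2r}).$$
Taking $r=m$ gives the second bound. For the first, let $r\le b$ be the first index at which the power sums of $W_s$ and $W_{s+1}$ differ. Then $\pi_r$ increases by at least 1, so $\Psi_t$ increases by $\Omega(P^{1-2r})$. □

### 3.3 The Lower Bound

**Theorem 3.2:** *For every $d\ge2$ and $\epsilon>0$ there is a constant $c$ such that, for infinitely many $n$, some multiset of $n$ points in $\mathbb R^d$ with $c$ classes has the following property. With probability $1-n^{-\Omega(1)}$ over a data-sensitive start, every climb under the entropy measure, with or without rescaling, makes $\Omega(n^{d-\epsilon})$ improving moves.*

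**Proof:** Assume $\epsilon<1$, and put $\delta=\epsilon/(2d)$. For large $P$, let $g=\lceil P^{\delta/2}\rceil$ and $Q=\lceil P^{1+\delta}\rceil$. Let $L$ be the largest integer at most $P^{1-\delta}$ with $L\equiv1\pmod3$.

Set $b_d=2$. For $j=d-1,\dots,1$, apply Lemma 3.1 with $m=b_{j+1}$ to obtain a constant $b_j$ and multisets $W^j_0,\dots,W^j_L$.

Give each fence its own *marker* pair of classes, with offset $g$ in each window of that fence. For $j<d$, give the fence of $y_j$ a further $b_j$ pairs, whose offsets in window $s$ are the elements of $W^j_s$. The number of classes is constant. Define
$$V(\lambda)=(d+2)\psi_t(g)+\sum_{j<d}\Psi_t(W^j_{\lambda_j}),\qquad t=t(\lambda_d).$$
The first hypothesis of Lemma 2.2 follows from (2), (3), and (4).

We next show that $V$ increases with rank. Raising $\lambda_j$ alone raises $V$ by $\Omega(P^{1-2b_j})$. For $j<d$ this is Lemma 3.1. For $j=d$, every $\beta_r$ increases and $\beta_1$ increases by $\Omega(P^{-2})$, which is more than enough. On the other hand, any change to a digit $i<j$ changes $V$ by $o(P^{1-2b_{i+1}})$. This is $o(P^{1-2b_j})$, since $b_{i+1}\ge b_j$. So the highest digit in which two labels differ decides their order.

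For the second hypothesis, consider any candidate outside the cells. By (C2), it is in at most $d+1$ windows. If it is in none, its gain is zero. Otherwise $2P\le t\le N-P$, so $\beta_1(t)\le(1+o(1))/P$ and $\psi_t(z)=(1+o(1))\beta_1(t)z^2$ for $|z|\le g$. Every offset other than a marker's is $o(g)$. The gain is therefore at most $(d+1+o(1))g^2/P$, whereas every $V(\lambda)$ is at least $(d+2-o(1))g^2/P$.

Lemma 2.2 gives at least $L^d/2$ improving moves from $y^0$. Since $n=\Theta(P^{1+\delta})$, this is $\Omega(n^{d(1-\delta)/(1+\delta)})$, and hence $\Omega(n^{d-\epsilon})$. The start is $y^0$ with probability $1-O(P^{-\delta})$. □

## 4 Bounds for Other Common Impurity Measures

The Gini index, which is minimized, and the twoing criterion, which is maximized, are respectively
$$1-\frac1n\Big(\frac{\sum_iA_i^2}{A}+\frac{\sum_iB_i^2}{B}\Big)\qquad\text{and}\qquad\frac{\big(\sum_i|A_iB-B_iA|\big)^2}{n^2AB}.$$
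Upper bounds follow by counting values, since no two improving moves reach the same one. For each $A$, the Gini index is a multiple of $1/(nAB)$ in $[0,1]$, and the sum in the twoing criterion is an integer in $[0,n^2]$. These measures therefore take $O(n^4)$ and $O(n^3)$ values. The "max minimum" and "sum correct" measures of [3] are integers in $[0,n]$.

Our lower bounds for these measures use a *wall*, the strip $-1<y_1<L+1$ in the plane, outside which the gain will be small. Suppose a line through $C(\lambda)$ has slope at most $1/L$ in absolute value, as lines in directions $u_1$ and $u_2$ do. Then every point $y$ of the line inside the wall satisfies
$$|y_2-\lambda_2|\le2,\quad\text{and}\quad|y_1-\lambda'_1|\le1\text{ for some label }\lambda'\text{ with }\lambda'_2=\lambda_2.\tag{5}$$
In particular, only $O(1)$ window endpoints separate $y$ from $C(\lambda')$.

**Theorem 4.1:** *For every $\epsilon>0$ there is a constant $c$ such that, for infinitely many $n$, some multiset of $n$ points in the plane with $c$ classes has the following property. With probability $1-n^{-\Omega(1)}$ over a data-sensitive start, every climb under the Gini index, without rescaling, makes $\Omega(n^{2-\epsilon})$ improving moves.*

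**Proof:** Fix an integer $b\ge8/\epsilon$. For large $g$, put $Z=g^{b+2}$, $P=g^{b+3}$, and $Q=g^{b+4}$. Let $L=M$ be the largest integer below $g^b$ that is $1\bmod3$. Use the construction of Section 3.1, with pairs numbered $0,\dots,b$.

Every window of all four fences gives pair 0 the offset $g$. Window $s$ of $y_1$ also gives pair $i\ge1$ the offset $s_i$, where $s=\sum_{i=1}^bs_ig^{i-1}$ in base $g$. Finally, load the interval $(-1,L+1)$ of $y_1$ with size $Z$, giving pair 0 the offset $Z$ and pair $i\ge1$ the offset $Z_i=(4g)^i$. Since $Z=o(P)$, statement (2) still holds. Also $t\ge2P$ inside the wall.

Substituting $A_i=t+z_i$ into the Gini index shows that we may take the gain to be $\beta_1(t)$ times the sum of the squared total offsets of the pairs. So define
$$V(\lambda)=\beta_1(t(\lambda_2))\big[(Z+4g)^2+E(\lambda_1)\big],\qquad E(s)=\sum_{i=1}^b(Z_i+s_i)^2.$$
The first hypothesis of Lemma 2.2 follows from (2) and (3).

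Raising the digit $s_i$ adds more than $2Z_i$ to $E$, while the lower digits can remove at most $\sum_{i'<i}3gZ_{i'}\le Z_i$. So $E$ is strictly increasing. Its values are $O(g^{2b})$, and they vary by $O(g^{b+1})$. Changing $\lambda_1$ thus changes $V$ by a factor $1\pm O(g^{-b-3})$. Raising $\lambda_2$ multiplies $V$ by $1+\Omega(g/P)=1+\Omega(g^{-b-2})$. Hence $V$ increases with rank.

Now consider a candidate outside the cells in a search from $C(\lambda)$. If it is outside the wall, its gain is $O(g^2/P)$, while $V(\lambda)=\Omega(Z^2/P)$. If it is inside, (5) gives $2P\le t\le t(\lambda_2)+O(g)$. By (3),
$$\beta_1(t)\le(1+O(g/P))\,\beta_1(t(\lambda_2)).$$
The candidate is in at most three windows, so its squared offsets sum to at most $(Z+3g)^2+E(L)$. This is at most $1-\Omega(g/Z)$ times the bracket in $V(\lambda)$. Since $Z=o(P)$, its gain is less than $V(\lambda)$.

Lemma 2.2 gives $\Omega(g^{2b})$ improving moves from $y^0$. Since $n=\Theta(g^{b+4})$, this is $\Omega(n^{2-\epsilon})$. The start is $y^0$ with probability $1-O(1/g)$. □

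With only two classes we reverse the roles of the digits, so that the size of the split records the lower one.

**Theorem 4.2:** *For infinitely many $n$, some multiset of $n$ red and blue points in the plane has the following property. With probability $\Omega(1)$ over a data-sensitive start, every climb under the Gini index or the twoing criterion, with or without rescaling, makes $\Omega(n^{3/2})$ improving moves.*

**Proof:** Use Section 2 with $j_0=1$ and $M=Q=L^2$. Take $R$ so large that lines through $o$ and a cell have slope at most $1/L$ in absolute value. Then (5) applies to rescaling too. Let $Z=CM$ for a large integer constant $C$. The implied constants below do not depend on $C$ until the final count.

Put 6 red points at the lower end of each window and 6 blue points at the upper end, except that on the fence of $y_2$ we use 7 red and 5 blue. Put $Z$ red points at $x(y_1,-1)$, $Z$ blue points at $x(y_1,L+1)$, and one red point at each anchor. Add $O(M)$ blue points at the origin to make the classes equal in size.

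Let $\tau=A-n/2$, and let $D$ be the number of red points beyond minus the number of blue points beyond. Adding a red-blue pair at the origin lowers $\tau$ by 1. Adding one at $x(y_1,-1)$ raises $\tau$ by 1 inside the wall. By (1), we can add $O(M)$ such pairs so that on $C(\lambda)$, with all anchors counted as beyond,
$$\tau=36\lambda_1,\qquad D=D(\lambda):=Z+M+25+2\lambda_2.$$
Now $n=2Z+O(M)$. For two equal classes, both measures have the gain
$$\frac{D^2}{AB}=\frac{D^2}{n^2/4-\tau^2}.$$
Let $V(\lambda)$ be its value at the displayed $\tau$ and $D$.

Inside the wall $D>0$. Moving a red point from beneath to beyond then raises $D/B$ and does not lower $D/A$, so it raises the gain. This proves the first hypothesis of Lemma 2.2. It also lets us count all anchors as beyond when bounding gains inside the wall.

If $0<D\le D(\lambda)-2$ and $|\tau|=O(L)$, then for large $C$ the gain is at most
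$$\frac{4D(\lambda)^2}{n^2}\Big(1-\frac2n\Big)\Big(1+O\Big(\frac M{n^2}\Big)\Big)<\frac{4D(\lambda)^2}{n^2}\le V(\lambda).\tag{6}$$
Since $V$ increases with $\lambda_1$, inequality (6) shows that it increases with rank.

Consider a candidate outside the cells in a search from $C(\lambda)$. If it is inside the wall, (5) gives $|\tau|=O(L)$. It has passed at most $\lambda_2+2$ windows of $y_2$ and is in at most three windows, so $D\le D(\lambda)+4-6$. Thus (6) applies. If it is outside the wall, then $|D|=O(M)$. As $|D|\le\min(A,B)$, its gain is at most $2|D|/n=O(1/C)$, whereas $V(\lambda)\ge4Z^2/n^2\ge1/2$.

Lemma 2.2 gives at least $L^3/2=\Omega(n^{3/2})$ improving moves from $y^0$. The anchors are a constant fraction of the sample, so the start is $y^0$ with probability $\Omega(1)$. □

The table summarizes the bounds on the number of improving moves. The lower bounds allow repeated points.

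| Impurity Measure | Upper Bound | Lower Bound | Setting of the Lower Bound |
|---|---|---|---|
| Entropy | $O(n^d)$ | $\Omega(n^{d-\epsilon})$ | $d\ge2$, $c=c(d,\epsilon)$ |
| Gini Index | $O(n^{\min(d,4)})$ | $\Omega(n^{2-\epsilon})$ | $d=2$, $c=c(\epsilon)$, no rescaling |
| Twoing Criterion | $O(n^{\min(d,3)})$ | $\Omega(n^{3/2})$ | $d=2$, $c=2$ |
| Max Minimum, Sum Correct | $n$ | none shown | |

We do not know the exact exponents for twoing or for the Gini index with $d\ge3$, or whether our bounds persist for points in general position.

## 5 Climbing Does Not Improve the Sampling Bound

We turn from the length of a climb to its result. As in the hardness proof of [3], we use close red-blue pairs that only a special hyperplane can separate in large numbers.

**Theorem 5.1:** *Let $k\ge1$ and $q=\lfloor n/(2(2k)^{1/d})\rfloor$, and suppose $q\ge d$. There is a linearly separable set of $n$ distinct red and blue points in $\mathbb R^d$ with the following property. Run $k$ climbs from data-sensitive starts, using only improving moves, with or without rescaling, under any measure in the table. With probability at least $1/2$, every hyperplane reached misclassifies at least $q-d+1$ points.*

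**Proof:** Choose $q$ *sites* in the hyperplane $x_d=0$, any $d$ of them affinely independent. Within a small distance $\xi$ of each site, put a red point above this hyperplane and a blue point below it. Put the other $n-2q$ points, all red, at heights $1,2,\dots,n-2q$.

A start uses only paired points with probability at most $(2q/n)^d\le1/(2k)$. So with probability at least $1/2$, each of the $k$ starts passes through two points whose heights differ by at least $1/2$. Its normal line then makes an angle of at least $\alpha$ with the $x_d$-axis, where $\alpha>0$ does not depend on $\xi$.

For small enough $\xi$, a hyperplane for which this angle is at least $\alpha/2$ comes within $\xi$ of at most $d-1$ sites. Otherwise, letting $\xi\to0$, compactness would give a hyperplane other than $x_d=0$ through $d$ sites. Such a hyperplane therefore leaves at least $q-d+1$ pairs unseparated, and it misclassifies a point of each.

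It remains to keep the climbs from turning. Scale the set uniformly and translate it into the open cube $(1,\dots,1)+(-\sigma,\sigma)^d$. Perturb it slightly so that every $d$ points are linearly independent.

A split with an empty side is never a strict improvement, so every hyperplane visited meets the cube. If a move adds $\Delta$ to $a_j$, there are points $x,x'$ in the cube with $a\cdot x=1=a\cdot x'+\Delta x'_j$. Hence
$$|\Delta|\le\frac{2\sigma\|a\|_1}{1-\sigma},$$
and the normal line turns by $O(\sigma)$. Rescaling does not turn it at all. There are $O(n^d)$ improving moves, so for small enough $\sigma$ the total turn is less than $\alpha/2$. □
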